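\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\bl}{\bar\lambda}

\title{A short solution of the drawdown problem\\ with per-loss reinsurance and investment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the theorem of Han and Liang on the
minimum probability of drawdown for an insurer with two classes of business linked by a common
shock. We treat the volatility of the surplus as a Hilbert norm of the control. One projection
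inequality then yields the excess-of-loss solution under the expected value principle, and
completing a square yields the quota-share solution under the variance premium principle.
Optimality follows from two applications of It\^o's formula, both common to the two principles.
The proof also covers $n$ classes. Under the expected value principle, it removes the relaxation
of the retention constraint and the parameter conditions used for that case.
\end{abstract}

\section{Introduction}\label{sec:1}

Reinsurance lowers both the risk and the income of an insurer, and the best compromise has been
studied under many criteria. For the probability of ruin, Promislow and Young \cite{PY05} treated
quota-share reinsurance with investment, and Hipp and Taksar \cite{HT10} related the optimal form
of the treaty to the premium principle. Bai et al.\ \cite{BCZ13} showed that excess-of-loss
reinsurance is optimal for two classes with a common shock. For dependent risks in one-period
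models, see Guerra and Moura \cite{GM20}, and the convex-analytic treatment of Shyamalkumar and
Wang \cite{SW26}.

Drawdown replaces the fixed ruin level by a fraction of the running maximum. Pestien and Sudderth
\cite{PS85} proved that a diffusion is best steered away from a fixed level by maximizing the
ratio of drift to variance. B\"auerle and Bayraktar \cite{BB14} gave a short proof by time change.
Their extension to drawdown requires that the available drifts and volatilities do not depend on
the state, which fails when the surplus earns interest. Angoshtari et al.\ \cite{ABY16} handled
such dependence in an investment model by a verification argument, and Han et al.\
\cite{HLYu18,HLYo20} did so for reinsurance. Han and Liang \cite{HL20} then solved the problem
with two dependent classes, arbitrary per-loss treaties and investment. Their proof is the only
one we know for this model. It takes its verification argument from \cite{HLYo20}, and supports it
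with an exit-time lemma and four lemmas on static optimization.

In this paper, we prove the main theorem of \cite[Section 4.1]{HL20} and its companion in
\cite[Section 4.2]{HL20}, using only standard It\^o calculus. Compared with \cite{HL20}, there are
three simplifications. Firstly, the exit-time argument there needs a further fractional
optimization for each premium principle. Here one estimate, for a power of the distance to the
safe level, shows that under every strategy a surplus that avoids drawdown reaches that level or
converges to it. Secondly, one inequality replaces the first-order conditions, the Hessian and the
separate treatment of the region in which a class is fully reinsured. It also shows that the
optimal feedback is Lipschitz, so the optimally controlled surplus exists. Thirdly, the equation
for the retention level turns out to be the equation for the value of a penalized maximization.
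Its monotonicity is then evident, and no derivative has to be computed.

Several ingredients are borrowed. The form of the candidate value function is that of
\cite{ABY16,HL20}. It is a version of Lehoczky's formula \cite{L77}, and the cancellation at the
running maximum is the one behind the martingales of Az\'ema and Yor \cite{AY79}; see also
\cite{CNP09}. Replacing a ratio by a penalized difference is Dinkelbach's device \cite{D67}.
Powers of the distance to the safe level occur as value functions in Browne \cite{B97} and Young
\cite{Y04}. The projection inequality is the usual one for a convex set, and the functions
$l_1,l_2$ below come from \cite{BCZ13,HL20}.

Section \ref{sec:2} sets out the model, Section \ref{sec:3} proves the verification theorem, and
Section \ref{sec:4} completes the proof of the main results. Sections \ref{sec:5} and \ref{sec:6}
give extensions and consequences, and Section \ref{sec:7} concludes. The Appendix matches our
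notation with that of \cite{HL20} and records some misprints there.

\section{Model and problem formulation}\label{sec:2}

Claims of class $i\in\{1,2\}$ arrive individually at rate $\lambda_i>0$ and through a common shock
at rate $\lambda\ge0$. Put $\bl_i=\lambda+\lambda_i$ and $\rho_i=\lambda/\bl_i<1$. The claim sizes
$X_i$ are positive and independent, with finite means. The interest rate is $r>0$, and the risky
asset has drift $\mu>r$ and volatility $\sigma>0$. Put $\Delta=(\mu-r)^2/(2\sigma^2)$.

An \emph{action} $\nu=(H,\pi)$ consists of square-integrable retained claims
$H_i=H_i(X_i)\in[0,X_i]$ and an amount $\pi\in\mathbb R$ held in the risky asset. Let $\mK$ be the
set of actions. In the diffusion approximation, the variance rate of the surplus is
\begin{equation}\label{eq:norm}
\|\nu\|^2=\sigma^2\pi^2+\sum_i\bl_i\E H_i^2+\lambda\sum_{i\ne j}\E H_i\,\E H_j
=\sigma^2\pi^2+\sum_i\lambda_i\E H_i^2+\lambda\,\E\Big(\sum_iH_i\Big)^2 .
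\end{equation}
By the last expression, $\|\cdot\|$ is the norm of an inner product $\langle\cdot,\cdot\rangle$.
We write $\|H\|$ for $\|(H,0)\|$.

Let $c$ be the insurer's premium rate and $\delta(H)$ the reinsurance premium rate. Assume that
$\kappa=\delta(0)-c>0$. The surplus of \cite{HL20} follows
\begin{equation}\label{eq:U}
dU_t=\big[rU_t-\kappa+b(\nu_t)\big]dt+\sigma\pi_t\,dW_t+\|H_t\|\,dB_t,\qquad U_0=u,
\end{equation}
where $W$ and $B$ are independent Brownian motions for a filtration satisfying the usual
conditions, and $b(\nu)=(\mu-r)\pi+\delta(0)-\delta(H)-\sum_i\bl_i\E H_i$.

The \emph{expected value principle}, with loadings $\eta_i>0$, sets
$\delta(H)=\sum_i(1+\eta_i)\bl_i\E(X_i-H_i)$. Then
\begin{equation}\label{eq:bE}
b(\nu)=(\mu-r)\pi+\sum_i\eta_i\bl_i\E H_i .
\end{equation}
The \emph{variance premium principle}, with loading $\Lambda>0$, requires $\E X_i^2<\infty$ and
sets $\delta(H)=\sum_i\bl_i\E(X_i-H_i)+\Lambda\|X-H\|^2$, where $X=(X_i)_i$. Then
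\begin{equation}\label{eq:bV}
b(\nu)=(\mu-r)\pi+\Lambda\big(\|X\|^2-\|X-H\|^2\big).
\end{equation}
In both cases there is a constant $C$ such that
\begin{equation}\label{eq:lip}
b(0)=0,\qquad |b(\nu)-b(\nu')|\le C\|\nu-\nu'\|\quad(\nu,\nu'\in\mK).
\end{equation}
For \eqref{eq:bE} use the Cauchy--Schwarz inequality, and for \eqref{eq:bV} use $\|X-H\|\le\|X\|$.

\begin{definition}
A strategy is \emph{admissible} if it is a progressively measurable $\mK$-valued process with
$\int_0^t\|\nu_s\|^2ds<\infty$ a.s.\ for all $t$. When $\E X_i^2<\infty$ for each $i$, the last
condition just says that $\int_0^t\pi_s^2\,ds<\infty$.
\end{definition}

Fix $\alpha\in[0,1)$. For $m\ge u$, put
\[
M_t=m\vee\sup_{s\le t}U_s,\qquad \tau_\alpha=\inf\{t\ge0:U_t\le\alpha M_t\},\qquad
\phi(u,m)=\inf\pr(\tau_\alpha<\infty),
\]
where the last infimum is over admissible strategies. At or above the \emph{safe level}
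$u_s=\kappa/r$, the action $0$ keeps the surplus from falling. The problem is therefore to find
$\phi$ on
\[
\mO=\{(u,m):\ m>0,\ \alpha m\le u\le m\wedge u_s,\ \alpha m<u_s\}.
\]

\section{Verification theorem}\label{sec:3}

In this section, we reduce the control problem to a static one. For $p>0$, define
\[
J_p(\nu)=b(\nu)-\frac{\|\nu\|^2}{2p},\qquad \Psi(p)=\sup_{\nu\in\mK}J_p(\nu),
\]
and set $\Psi(0)=0$. The terms of $J_p$ that contain $\pi$ have the maximum $\Delta p$, attained
at $\pi^p=(\mu-r)p/\sigma^2$.

\begin{lemma}\label{lem:psi}
The function $\Psi$ is an increasing bijection of $[0,\infty)$ with a Lipschitz inverse.
\end{lemma}
\begin{proof}
By \eqref{eq:lip}, $0\le\Psi(p)\le C^2p/2$, so $\Psi$ is continuous at $0$. On $(0,\infty)$ it is
finite and is a supremum of affine functions of $1/p$. It is thus convex in $1/p$, and hence
continuous. Finally, $\Psi(p)-\Delta p=\sup_HJ_p(H,0)$ is nonnegative and non-decreasing, so
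$\Psi(q)-\Psi(p)\ge\Delta(q-p)$ for $q\ge p\ge0$.
\end{proof}

Consequently,
\begin{equation}\label{eq:p}
p(u)=\Psi^{-1}\big((\kappa-ru)^+\big)
\end{equation}
is Lipschitz on $\mathbb R$, positive for $u<u_s$, and zero at $u_s$. Define
\[
g(u,m)=\int_{\alpha m}^u\exp\Big\{-\int_{\alpha m}^y\frac{dz}{p(z)}\Big\}dy,\qquad
f(y)=\alpha\Big[\frac1{g(y,y)}-\frac1{p(\alpha y)}\Big],
\]
and
\begin{equation}\label{eq:psi}
\psi(u,m)=1-w(m)g(u,m),\qquad
w(m)=\begin{cases}
\dfrac1{g(u_s,m)},& m\ge u_s,\\[3mm]
\dfrac1{g(u_s,u_s)}\exp\Big\{-\displaystyle\int_m^{u_s}f(y)\,dy\Big\},& m<u_s .
\end{cases}
\end{equation}

\begin{theorem}[Verification theorem]\label{thm:ver}
Suppose that $p\mapsto\nu^p$ is a Lipschitz map from $[0,\infty)$ to $\mK$, that $\nu^0=0$, and
that $\nu^p$ maximizes $J_p$ for every $p>0$. Then $\phi=\psi$ on $\mO$, and the feedback strategy
$\nu_t=\nu^{p(U_t)}$ is admissible and optimal.
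\end{theorem}

The assertion is clear if $u=\alpha m$ or $u=u_s$, so let $\alpha m<u<u_s$. For an admissible
strategy, put $\tau_s=\inf\{t\ge0:U_t=u_s\}$ and $\tau=\tau_\alpha\wedge\tau_s$. We localize with
the stopping times
\[
T_j=\tau\wedge j\wedge\inf\Big\{t\ge0:\ U_t\ge u_s-\tfrac1j\ \text{ or }
\int_0^t\|\nu_s\|^2ds\ge j\Big\},
\]
which increase to $\tau$. The following lemma describes what happens when $\tau$ is infinite.

\begin{lemma}\label{lem:limit}
Under every admissible strategy, $U_t\to u_s$ a.s.\ on $\{\tau=\infty\}$.
\end{lemma}
\begin{proof}
Let $Z=u_s-U$ and $\theta=2+C^2/r$. Up to time $\tau$ we have $0\le Z\le u_s$ and
$Zb(\nu)\le CZ\|\nu\|\le\frac r2Z^2+\frac{C^2}{2r}\|\nu\|^2$. By It\^o's formula, the drift of
$Z^\theta$ is
\[
\theta Z^{\theta-2}\Big[rZ^2-Zb(\nu)+\frac{\theta-1}2\|\nu\|^2\Big]\ \ge\ \frac{\theta r}2Z^\theta .
\]
So $Z^\theta_{t\wedge\tau}$ is a bounded submartingale, and it converges a.s. Stopping at $T_j$ and
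letting $j\to\infty$ gives $\frac{\theta r}2\E\int_0^\tau Z_t^\theta dt\le u_s^\theta$. Hence the
limit is $0$ a.s.\ on $\{\tau=\infty\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ver}]
For $u<u_s$, differentiation gives
\[
0<g_u\le1,\qquad g_{uu}=-\frac{g_u}{p(u)},\qquad g_m=-\alpha+\frac{\alpha g}{p(\alpha m)} .
\]
The function $\psi$ is continuous on $\mO$, is $C^2$ in $u<u_s$, and is $C^{2,1}$ where $m<u_s$.
For $m<u_s$ we have $g_m(m,m)=-f(m)g(m,m)$ and $w'=fw$, so $\psi_m(m,m)=0$.

Take any admissible strategy and apply It\^o's formula to $\psi(U,M)$ on $[0,T_j]$. There is no
$dM$ term. Indeed, if $m\ge u_s$, then $M$ is constant on this interval. If $m<u_s$, then $M$ stays
below $u_s$ and grows only when $U=M$, where $\psi_m=0$. Writing $p_t=p(U_t)$ and using
$\kappa-rU_t=\Psi(p_t)$, we get
\[
\E\,\psi(U_{T_j},M_{T_j})=\psi(u,m)+\E\int_0^{T_j}w(M_t)\,g_u(U_t,M_t)
\big[\Psi(p_t)-J_{p_t}(\nu_t)\big]dt,
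\]
and the integrand is nonnegative.

Up to time $\tau$ we have $m\le M\le m\vee u_s$, so $(U,M)$ stays in a compact subset of $\mO$. On
$\{\tau_\alpha<\tau_s\}$, the pair $(U_{T_j},M_{T_j})$ tends to $(\alpha M_\tau,M_\tau)$, where
$\psi=1$. On the complement it tends to $(u_s,m\vee u_s)$, where $\psi=0$; this uses Lemma
\ref{lem:limit} when $\tau=\infty$. By bounded and monotone convergence,
\begin{equation}\label{eq:id}
\pr(\tau_\alpha<\tau_s)=\psi(u,m)+\E\int_0^{\tau}w(M_t)\,g_u(U_t,M_t)
\big[\Psi(p_t)-J_{p_t}(\nu_t)\big]dt .
\end{equation}
In particular, $\pr(\tau_\alpha<\infty)\ge\psi(u,m)$ for every admissible strategy.

Under the feedback $\nu^{p(\cdot)}$, the coefficients of \eqref{eq:U} are globally Lipschitz, by
Lemma \ref{lem:psi} and \eqref{eq:lip}. Such an equation has a unique strong solution
\cite[Theorems 5.2.5 and 5.2.9]{KS91}. The resulting strategy is continuous in $t$, hence
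admissible. All coefficients vanish at $u_s$, so $U_{t\wedge\tau_s}$ is also a solution, and it
equals $U_t$. As $\alpha(m\vee u_s)<u_s$, drawdown cannot occur from time $\tau_s$ on. The
integrand in \eqref{eq:id} vanishes for this strategy, and therefore
$\pr(\tau_\alpha<\infty)=\pr(\tau_\alpha<\tau_s)=\psi(u,m)$.
\end{proof}

\section{Optimal strategy and value function}\label{sec:4}

In this section, we exhibit the maximizers $\nu^p$ for each premium principle.

\subsection{The expected value principle}

Let $b$ be the linear functional \eqref{eq:bE}, and put $h_i(d)=\E(d\wedge X_i)$. Each $h_i$ is
bounded, concave, non-decreasing and $1$-Lipschitz, with $h_i(0)=0$.

\begin{lemma}\label{lem:proj}
Let $p\ge0$, and suppose that the numbers $d_i$ satisfy
\begin{equation}\label{eq:sys}
d_i=\xi_i^+,\qquad\text{where}\quad \xi_i=\eta_ip-\rho_i\sum_{j\ne i}h_j(d_j).
\end{equation}
Put $H^p_i=d_i\wedge X_i$ and $\nu^p=(H^p,\pi^p)$. If $p>0$, then $\nu^p$ maximizes $J_p$. Any two
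actions $\nu^p,\nu^q$ obtained in this way satisfy $\|\nu^q-\nu^p\|\le C|q-p|$.
\end{lemma}
\begin{proof}
Let $\nu\in\mK$ and $v=\nu-\nu^p$. Since $H_i^p$ is the point of $[0,X_i]$ nearest to $\xi_i$,
\begin{equation}\label{eq:vi}
p\,b(v)-\langle\nu^p,v\rangle=\sum_i\bl_i\,\E\big[(\xi_i-H_i^p)(H_i-H_i^p)\big]\le0 .
\end{equation}
For $p>0$, expanding $\|\nu^p+v\|^2$ therefore gives $J_p(\nu)\le J_p(\nu^p)-\|v\|^2/(2p)$. Next,
take $v=\nu^q-\nu^p$, and add \eqref{eq:vi} to the same inequality with $p$ and $q$ exchanged. The
result is $\|v\|^2\le(q-p)\,b(v)\le C|q-p|\,\|v\|$.
\end{proof}

For two classes, \eqref{eq:sys} is solved by taking $d_1$ as the parameter. Label the classes so
that $\eta_1\ge\eta_2$, and put
\[
l_1(d)=\eta_2d-\rho_2\eta_1h_1(d),\qquad l_2(d)=\eta_1d-\rho_1\eta_2h_2(d),\qquad
a_l=\sup\{d\ge0:l_1(d)=0\}.
\]
The function $l_2$ is an increasing bijection of $[0,\infty)$, because $\eta_1>\rho_1\eta_2$. The
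function $l_1$ is convex, vanishes at $0$ and tends to $\infty$. So $l_1^+$ is non-decreasing and
vanishes exactly on $[0,a_l]$. Define
\[
D(d)=l_2^{-1}\big(l_1(d)^+\big),\qquad P(d)=\frac{d+\rho_1h_2(D(d))}{\eta_1}.
\]
Then $D$ is continuous and non-decreasing, and $P$ is an increasing bijection of $[0,\infty)$.
Lastly, put $F(0)=0$ and, for $d>0$,
\[
F(d)=\Delta P(d)+\eta_1\bl_1h_1(d)+\eta_2\bl_2h_2(D(d))
-\frac{\|(d\wedge X_1,\,D(d)\wedge X_2)\|^2}{2P(d)} .
\]

\begin{theorem}[{\cite[Section 4.1]{HL20}}]\label{thm:E}
For each $u\le u_s$, the equation $ru-\kappa+F(d)=0$ has a unique root $d_1^*(u)\ge0$. Put
$d_2^*(u)=D(d_1^*(u))$. The minimum probability of drawdown on $\mO$ is \eqref{eq:psi}, with
\[
p(u)=\frac{d_1^*(u)+\rho_1h_2(d_2^*(u))}{\eta_1},
\]
and an optimal strategy is
\[
H^*_{1t}=d_1^*(U_t)\wedge X_1,\qquad H^*_{2t}=d_2^*(U_t)\wedge X_2,\qquad
\pi_t^*=\frac{\mu-r}{\sigma^2}\,p(U_t).
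\]
Moreover, with $\tilde u=u_s-F(a_l)/r$, the following hold.
\begin{itemize}
\item[(i)] If $u\le\tilde u$, then $d_1^*(u)\ge a_l$ and $d_2^*(u)=l_2^{-1}(l_1(d_1^*(u)))$.
\item[(ii)] If $\tilde u<u\le u_s$, then $d_1^*(u)<a_l$ and $d_2^*(u)=0$, and $d_1^*(u)$ is the
unique zero $a_k(u)$ of
\[
k(u,d)=ru-\kappa+\eta_1\bl_1\int_0^d\Big(1-\frac xd\Big)\pr(X_1>x)\,dx+\frac{\Delta d}{\eta_1}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Given $d\ge0$, take $p=P(d)$, $d_1=d$ and $d_2=D(d)$. Substitution gives
\[
\xi_1=d_1,\qquad \eta_1(\xi_2-d_2)=l_1(d)-l_2(d_2)=l_1(d)-l_1(d)^+ .
\]
So either $\xi_2=d_2$, or $\xi_2<0=d_2$, and \eqref{eq:sys} holds in both cases. Since $P$ is a
bijection, Lemma \ref{lem:proj} provides the family $\nu^p$ required by Theorem \ref{thm:ver}.

For $d>0$, the number $F(d)$ is $J_p(\nu^p)$ at $p=P(d)$. Thus $F=\Psi\circ P$, which is an
increasing bijection of $[0,\infty)$. Hence $d_1^*(u)$ exists and is unique, and
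$p(u)=P(d_1^*(u))$ by \eqref{eq:p}. Theorem \ref{thm:ver} now gives the value function and the
strategy. Finally, $d_1^*(u)\ge a_l$ exactly when $\kappa-ru\ge F(a_l)$, that is, when
$u\le\tilde u$. For $d\le a_l$ we have $D(d)=0$, so that $ru-\kappa+F(d)=k(u,d)$; and $k$ is
strictly increasing in $d$. This proves (i) and (ii).
\end{proof}

\subsection{The variance premium principle}

Let $b$ be given by \eqref{eq:bV}, and put $A=\|X\|^2$.

\begin{theorem}[{\cite[Section 4.2]{HL20}}]\label{thm:V}
For $u<u_s$, let $z=ru-\kappa$ and
\[
\chi(u)=\Lambda+\frac{\Delta+2\Lambda^2A+
\sqrt{(2\Lambda z+\Delta+2\Lambda^2A)^2-8\Lambda\Delta z}}{2z}.
\]
The minimum probability of drawdown on $\mO$ is \eqref{eq:psi}, with $p(u)=-1/\chi(u)$. An optimal
strategy takes the action $0$ at $u_s$, and below $u_s$ it is
\[
H^*_{it}=\frac{2\Lambda}{2\Lambda-\chi(U_t)}\,X_i,\qquad
\pi_t^*=-\frac{\mu-r}{\sigma^2\,\chi(U_t)} .
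\]
\end{theorem}
\begin{proof}
Put $q=2\Lambda p/(1+2\Lambda p)\in[0,1)$. For $p>0$, completing the square gives
\[
J_p(H,0)=\Lambda qA-\Big(\Lambda+\frac1{2p}\Big)\|H-qX\|^2 .
\]
So $\nu^p=(qX,\pi^p)$ maximizes $J_p$. It is Lipschitz in $p$ and vanishes at $p=0$, so Theorem
\ref{thm:ver} applies. Also, $\Psi(p)=\Delta p+\Lambda qA$. In terms of $\chi=-1/p$, the equation
$\Psi(p)=-z$ becomes
\[
z\chi^2-(2\Lambda z+\Delta+2\Lambda^2A)\chi+2\Lambda\Delta=0 .
\]
Since $z<0$, there is exactly one negative root, and it is $\chi(u)$.
\end{proof}

\section{Further discussions}\label{sec:5}

In this section, the insurer has $n$ classes with a common shock, and all sums run over
$1,\dots,n$. Sections \ref{sec:2} and \ref{sec:3}, Lemma \ref{lem:proj} and Theorem \ref{thm:V}
hold word for word. In particular, the $n$-class theorem of \cite[Section 5]{HL20} for the variance
premium principle is already proved. For the expected value principle, it remains to solve
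\eqref{eq:sys}. Let $L_i(d)=d-\rho_ih_i(d)$, which is an increasing bijection of $[0,\infty)$.

\begin{theorem}\label{thm:n}
Let $\eta_1,\dots,\eta_n>0$. For every $p\ge0$ there is a unique $S\ge0$ such that the numbers
\[
d_i(p)=L_i^{-1}\big((\eta_ip-\rho_iS)^+\big)\qquad\text{satisfy}\qquad S=\sum_ih_i(d_i(p)).
\]
The minimum probability of drawdown on $\mO$ is \eqref{eq:psi}, with $p(u)$ given by \eqref{eq:p}.
An optimal strategy is $H^*_{it}=d_i(p(U_t))\wedge X_i$ and $\pi_t^*=(\mu-r)p(U_t)/\sigma^2$.
\end{theorem}
\begin{proof}
The sum $\sum_ih_i(d_i)$ is a continuous, nonnegative and non-increasing function of $S$, so it has
exactly one fixed point. At that point $\xi_i=\eta_ip-\rho_iS+\rho_ih_i(d_i)$. If
$\eta_ip\ge\rho_iS$, this equals $d_i$; otherwise $\xi_i<0=d_i$. So \eqref{eq:sys} holds, and
$d_i(0)=0$. Now apply Lemma \ref{lem:proj} and Theorem \ref{thm:ver}.
\end{proof}

\begin{remark}\label{rem:relax}
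For $n\ge3$, Han and Liang take a common loading $\eta$ and drop the constraint $H_i\le X_i$. Lemma
\ref{lem:proj} applies to that problem once $[0,X_i]$ is replaced by $[0,\infty)$, and both
$d\wedge X_i$ and $h_i(d)$ by $d$. Let $K_i$ solve the linear system
$K_i+\rho_i\sum_{j\ne i}K_j=1$, so that $K_i=(\bl_i-\lambda\sum_jK_j)/\lambda_i$. The parameter
condition of \cite{HL20} says that all $K_i$ are positive. Then $d_i=\eta K_ip$ solves
\eqref{eq:sys}, and $\Psi(p)=\bar\Delta p$ with
\[
\bar\Delta=\Delta+\frac{\eta^2}2\Big(\sum_i\bl_i(2K_i-K_i^2)-\lambda\sum_{i\ne j}K_iK_j\Big).
\]
Theorem \ref{thm:ver} gives their result, with $p(u)=(\kappa-ru)/\bar\Delta$. The inequality
$\bar\Delta>0$, which they assume and conjecture to be automatic, follows from
$\bar\Delta=\Psi(1)\ge\Delta$.
\end{remark}

\section{A further property and a numerical example}\label{sec:6}

\begin{corollary}
Under either premium principle, every optimal strategy satisfies $\nu_t=\nu^{p(U_t)}$ for
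$dt\times d\pr$-almost all $(t,\omega)$ with $t<\tau$.
\end{corollary}
\begin{proof}
For an optimal strategy, the expectation in \eqref{eq:id} is zero. The proofs of Lemma
\ref{lem:proj} and Theorem \ref{thm:V} show that $\nu^p$ is the only maximizer of $J_p$.
\end{proof}

\begin{example}
As a check on the formulas, take the data of \cite[Section 6]{HL20}: $r=0.1$, $\mu=0.5$,
$\sigma=1$, $\eta_1=0.4$, $\eta_2=0.25$, $\lambda=2$, $\lambda_1=3$, $\lambda_2=5$, $\kappa=1.025$,
$\pr(X_1>x)=(1+x)^{-3}$ and $\pr(X_2>x)=e^{-2x}$. At $d=0.2211$ we find $D(d)\approx0.117$,
$P(d)\approx0.657$ and $F(d)\approx0.325=\kappa-7r$. This agrees with the value $d_1^*(7)=0.2211$
reported there.
\end{example}

\section{Conclusions}\label{sec:7}

The drawdown problem reduces to maximizing $b(\nu)-\|\nu\|^2/(2p)$, with $p$ chosen so that the
maximum equals the shortfall $\kappa-ru$. Identity \eqref{eq:id} shows that doing so at every
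instant is optimal. The form of the premium principle and the number of classes matter only in the
static maximization, which is a projection under the expected value principle and a completed
square under the variance premium principle.

\appendix
\section{Auxiliary functions}

\noindent\textbf{A.1.} In \cite{HL20}, our $X_1,X_2,h_1,h_2,l_1,l_2$ are written
$X,Y,h_X,h_Y,l_X,l_Y$. The symbols $a_l$, $a_k$, $k$ and $\tilde u$ have the same meaning there as
here, and the function $G(u,d)$ used there equals $ru-\kappa+F(d)$ for $d\ge a_l$. By Theorem
\ref{thm:E}, for $z<u_s$,
\[
\frac1{p(z)}=\frac{\bl_1\eta_1}{\bl_1d_1^*(z)+\lambda h_2(d_2^*(z))},
\]
and this equals $\eta_1/a_k(z)$ when $z>\tilde u$. Hence the functions $g_1,g_2$ of \cite{HL20} are
our $g(u,m)$ for $u\le\tilde u$ and $u>\tilde u$, and $f_1,f_2$ are our $f(y)$ for $y\le\tilde u$
and $y>\tilde u$. The five expressions for $\phi$ given there are \eqref{eq:psi} with its integrals
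split at $\tilde u$. Where they evaluate $d_1^*$ and $d_2^*$ above $\tilde u$, as happens if
$\alpha u_s>\tilde u$, these are to be read as $a_k$ and $0$. We do not need the normalization
$\tilde u\ge\alpha m$.

\medskip
\noindent\textbf{A.2.} The functions $\chi_1,\chi_2$ of \cite{HL20} are our $\chi$ for two and for
$n$ classes. In the arXiv version, the negative quantity $\chi_i$ is printed in place of
$1/p=-\chi_i$ in $\bar g_i$, $\bar f_i$ and $\pi^*$. Likewise, $g_3$ and $f_3$ contain
$\bar\Delta/(rz-\kappa)$ in place of $1/p(z)=\bar\Delta/(\kappa-rz)$. The printed formula for $K_i$
lacks the factor $\lambda/\lambda_i$ in front of $\sum_jK_j$. Theorem \ref{thm:V} and Remark
\ref{rem:relax} state the corrected formulas.

\end{document}
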